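\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Multi-Class Mirror Descent:\\ Minimax Rates for All Class Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free minimax excess hinge risk of multi-class classification, up to absolute constants, for every vector of class probabilities. There are two rates: one for learners that return norm-bounded linear scores and one for unrestricted learners. Both are attained by single-pass mirror descent without knowledge of the probabilities. Under a power law they differ polynomially, and class offsets give a rate that linear scores of any norm cannot reach.
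\end{abstract}

\section{Introduction}

Label sets in text and image recognition are large, and most labels are rare. The number of classes $k$ may even exceed the sample size $n$. A useful risk bound must then depend on the class probabilities $p_1\geq\dots\geq p_k$ rather than on $k$.

We study the multi-class hinge loss \citep{crammer} with margin $\rho$, instances of norm at most $X$, and linear scores with one weight vector of norm at most $\Omega$ per class. Put $R=\Omega X/\rho$. The best dimension-free bounds known to us for this set are of order $R\sqrt{k/n}$. They follow from covering numbers, up to logarithms \citep{zhang,lei19}, and from stochastic mirror descent \citep{reshetova}. A milder dependence on $k$ is known under constraints that couple the classes \citep{lei15,lei19,schliserman}. For unbalanced data, \citet{cao} and \citet{cortes} prove bounds with class-dependent margins. The closest result is that of \citet{reshetova}, who states the rate $R\sum_y\sqrt{p_y/n}$. Her method needs the probabilities up to a constant factor. It also multiplies the scores by class-dependent factors, which shrinks the set of competitors.

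The obstacle on the full set is that a rare class may often be the strongest \emph{wrong} class. For this reason the Rademacher complexity of a margin class can grow with $k$ even when all labels coincide \citep{maximov}. Adaptive steps \citep{duchi} also pay for the updates in which a class is the wrong one.

We solve the problem on the full set. For all $p$, $n$ and $R\geq\sqrt2$, Theorem~\ref{th:main} shows that the dimension-free minimax excess risk is, up to absolute constants,
\begin{align*}
&\min\Big\{1,\ R\min_{0\leq m\leq k}\Big(\sqrt{m/n}+\sum_{y>m}p_y\Big)\Big\}
&&\text{if the output must lie in the set,}\\
&\sum_{y\geq2}\min\big\{p_y,\ R\sqrt{p_y/n}\big\}
&&\text{if it is unrestricted.}
\end{align*}
The second rate improves the order $R\sum_y\sqrt{p_y/n}$, holds against all competitors and needs no knowledge of $p$. The first shows that the order $R\sum_y\sqrt{p_y/n}$ is in general impossible inside the set. If $p_1$ is bounded away from one, the first rate remains a lower bound for linear scores of arbitrary norm. For $p_y\propto y^{-2}$ and $k\geq n$, where $\sqrt{k/n}$ gives nothing, the two rates are $n^{-1/3}$ and $n^{-1/2}\ln n$.

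The faster method subtracts half of the step size of each class from its score. This adapts the second-order corrections used in prediction with expert advice \citep{hazan,steinhardt,chen}, which move the cost of a step from the learner's action to the competitor's. Here the cost moves from the wrong class to the true one. Class offsets are also used for the balanced error \citep{cao,menon}, where they favour rare classes, whereas ours penalize them. Advantages of leaving the hypothesis class are known for the multi-class zero-one loss \citep{daniely}, the logistic loss \citep{foster} and the square loss \citep{vaskevicius}.

Section 2 fixes the notation. Section 3 presents the two methods and bounds their expected risk. Section 4 gives deviation bounds and examples. Section 5 proves the lower bounds and the minimax theorem.

\section{Preliminaries}

Let $\cY=\{1,\dots,k\}$ with $k\geq2$, and let $\|\cdot\|$ be the Euclidean norm. After rescaling we may take $X=\rho=1$, so that
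\[
\cX=\{x\in\R^d:\|x\|\leq1\},\qquad \cW=\{w\in\R^{d\times k}:\max_y\|w_y\|\leq R\}.
\]
We assume $R\geq\sqrt2$ throughout. The sample $(x_t,y_t)_{t=1}^n$ is i.i.d.\ with $\P\{y_t=y\}=p_y$. Classes are numbered so that $p_1\geq\dots\geq p_k$; the algorithms do not use this order. We write $N_t(y)$ for the number of times $y$ occurs among $y_1,\dots,y_t$, and $[\cdot]$ for an indicator.

The loss of a score vector $s\in\R^k$ is
\begin{equation}\label{eq:loss}
\ell(s,y)=\max_{j\in\cY}\big\{[j\neq y]+s_j-s_y\big\}.
\end{equation}
It is convex in $s$ and dominates the misclassification indicator. For $f:\cX\to\R^k$ put $\ell_t(f)=\ell(f(x_t),y_t)$ and $F(f)=\E\,\ell(f(x),y)$. A matrix $w$ is identified with the \emph{linear} scores $x\mapsto(\la w_j,x\ra)_{j\in\cY}$. For $w\in\cW$ the loss lies in $[0,1+2R]\subset[0,3R]$. The excess risk is
\[
\cE(f)=F(f)-F(w^*),\qquad w^*\in\argmin_{w\in\cW}F(w).
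\]

Define $(\clip s)_j=\max\{s_j,\max_l s_l-1\}$, an analogue of clipping for the binary hinge loss \citep{steinwart}. Then
\begin{equation}\label{eq:clip}
\ell(\clip s,y)\leq\min\{2,\ell(s,y)\}.
\end{equation}
Indeed, the coordinates of $\clip s$ differ by at most one. Moreover, clipping does not lower $s_y$, and a raised coordinate contributes at most $\max_l s_l-s_y\leq\ell(s,y)$ to \eqref{eq:loss}.

The rates are expressed through
\[
\Psi=\min_{0\leq m\leq k}\Big(\sqrt{\frac mn}+\sum_{y>m}p_y\Big),\qquad
\Phi=\sum_{y\geq2}\phi(p_y),\qquad \phi(q)=\min\Big\{q,R\sqrt{\frac qn}\Big\}.
\]
A sum like $\Phi$ also describes the $\ell_1$ error of an empirical distribution \citep{berend}. Note that $n^{-1/2}\leq\Psi\leq1$. The function $\phi$ is increasing and concave with $\phi(0)=0$. Hence $\phi(p_y)\geq p_y\phi(1)$ and
\begin{equation}\label{eq:phi}
\Phi\geq(1-p_1)\min\{1,R/\sqrt n\}\geq(1-p_1)\phi(p_1).
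\end{equation}

\section{Oracle inequalities}

Both methods are mirror descent with a distance-generating function of the form $\sum_j\|v_j\|^2/(2\eta_j)$. On a product of balls of radius $r$ the step splits into blocks. A block with gradient $g^t$ and step size $\eta_t$ moves to
\begin{equation}\label{eq:step}
v^{t+1}=\argmin_{\|v\|\leq r}\Big\{\tfrac12\|v-v^t\|^2+\eta_t\la g^t,v\ra\Big\}.
\end{equation}
We use the standard estimate for one block.

\begin{lemma}[cf.\ \citealp{beck,zinkevich}]\label{lem:block}
Let $v^{t_0}=0$, $\|u\|\leq r$ and $\eta_t>0$. Then
\[
\sum_{t=t_0}^{t_1}\la g^t,v^t-u\ra\leq C+\frac12\sum_{t=t_0}^{t_1}\eta_t\|g^t\|^2,
\]
with $C=r^2/(2\eta_{t_0})$ for nondecreasing steps and $C=2r^2/\eta_{t_1}$ for nonincreasing steps.
\end{lemma}
\begin{proof}
Let $\Delta_t=\frac12\|v^t-u\|^2$. Step \eqref{eq:step} projects $v^t-\eta_tg^t$ onto a ball containing $u$, so
$\la g^t,v^t-u\ra\leq(\Delta_t-\Delta_{t+1})/\eta_t+\eta_t\|g^t\|^2/2$.
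The first terms sum to at most
$\Delta_{t_0}/\eta_{t_0}+\sum_{t=t_0+1}^{t_1}\Delta_t(1/\eta_t-1/\eta_{t-1})$.
Now use $\Delta_{t_0}\leq r^2/2$ and $0\leq\Delta_t\leq2r^2$.
\end{proof}

By an \emph{update} in round $t$ we mean the following. Take a class $j_t$ attaining the maximum in \eqref{eq:loss} for the current scores at $(x_t,y_t)$. If $j_t\neq y_t$, the block used by $j_t$ receives the gradient $x_t$ and the block used by $y_t$ receives $-x_t$. All other gradients are zero, as are all gradients in rounds without an update.

\paragraph{Pooled descent.}
This method stays in $\cW$. Classes in a \emph{pool} share one block $v_0$, and every other class $j$ has its own block $v_j$. All blocks start from zero and have radius $R$. Initially the pool is $\cY$. At the start of round $t=1,\dots,n$, let $w^t_j$ be the value of the block used by class $j$. The round is \emph{skipped} if $y_t$ is in the pool, and $B_t$ is the number of skipped rounds among the first $t$.
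\begin{itemize}
\item In a skipped round there is no update. If $N_t(y_t)B_t\geq n$, class $y_t$ leaves the pool for good.
\item In any other round an update is made with the common step $\eta_t=RB_t/n$.
\end{itemize}
The output is $\bar w=\frac1n\sum_{t=1}^nw^t$. Observe that the steps grow with time.

\begin{lemma}\label{lem:pool}
For every sequence of examples, every $w\in\cW$ and every $S\subseteq\cY$,
\[
\sum_{t=1}^n\big(\ell_t(w^t)-\ell_t(w)\big)\leq10R\Big(\sqrt{|S|n}+\sum_{y\notin S}N_n(y)\Big).
\]
\end{lemma}
\begin{proof}
Write $B=B_n$. The skipped rounds contribute at most $3RB$.

Let $j_0$ be a class that never leaves the pool or, if there is none, the last to leave. Set $u_0=w_{j_0}$ and $u_j=w_j$ for $j\in\cY$. Consider a round with an update. If $j_t$ is in the pool, so is $j_0$, and hence $j_0\neq y_t$. Bound $\ell_t(w)$ from below by the term of \eqref{eq:loss} with index $j_0$ in this case, and with index $j_t$ otherwise. This gives
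\[
\ell_t(w^t)-\ell_t(w)\leq\sum_{j=0}^k\la g_j^t,v_j^t-u_j\ra .
\]

Apply Lemma~\ref{lem:block} to each block, with $\eta_t=RB_t/n$ in all rounds. If $y$ leaves the pool in round $t$, start its block there. Then $\eta_t\geq R/N_t(y)$, so its constant $C$ is at most $RN_t(y)/2$. The $N_t(y)$ rounds counted here were all skipped, so these constants sum to at most $RB/2$. The block $v_0$ has zero gradients until the first departure, and starting it there gives a constant of at most $RB/2$. The quadratic terms total at most $\sum_t\eta_t\leq RB$. The left side of the lemma is therefore at most $5RB$.

To bound $B$, number the skipped rounds $1,\dots,B$. Let $b_1<\dots<b_q$ be the numbers of those with label $y$. If $q\geq2$, class $y$ stayed in the pool after its $(q-1)$-th occurrence, so $(q-1)b_{q-1}<n$. Thus $\sum_ib_i\leq2n$ in all cases. Also $\sum_ib_i\leq BN_n(y)$. Using the first estimate on $S$ and the second outside $S$,
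\[
B^2/2\leq1+\dots+B\leq2|S|n+B\sum_{y\notin S}N_n(y).
\]
Hence $B\leq2\sqrt{|S|n}+2\sum_{y\notin S}N_n(y)$.
\end{proof}

\paragraph{Descent with offsets.}
Fix an integer $\kappa\geq1$. The first label $a=y_1$ serves as an \emph{anchor}. It is always \emph{active}, and $v_a^t=0$, $\eta_{a,t}=0$ for all $t$. A class $j\neq a$ is active in round $t$ if $N_{t-1}(j)\geq\kappa$. Its block starts from zero, has radius $2R$ and has step $\eta_{j,t}=2R/\sqrt{N_{t-1}(j)}$. In rounds $t=2,\dots,n+1$ the scores are
\[
s^t_j(x)=\begin{cases}\la v_j^t,x\ra-\eta_{j,t}/2,&j\text{ active},\\ -1,&j\text{ inactive}.\end{cases}
\]
An update is made when $y_t$ is active. We choose $j_t$ active, which is possible because the term of an inactive class in \eqref{eq:loss} does not exceed that of the anchor. We consider two outputs:
\[
\bar f=\frac1n\sum_{t=2}^{n+1}\clip s^t\quad\text{with }\kappa=\lceil R^2\rceil,
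\qquad
\bar s=\frac1n\sum_{t=2}^{n+1}s^t\quad\text{with }\kappa=1.
\]
The second consists of linear scores plus offsets. Both depend only on the first $n$ examples. Example $n+1$ is a fresh draw used in the analysis.

\begin{lemma}\label{lem:offset}
For every sequence of examples and every $w\in\cW$, with $N(y)=N_{n+1}(y)$,
\begin{align}
\sum_{t=2}^{n+1}\big(\ell_t(\clip s^t)-\ell_t(w)\big)&\leq11\sum_{y\neq a}\min\big\{N(y),R\sqrt{N(y)}\big\}&&\text{if }\kappa=\lceil R^2\rceil,\label{eq:regclip}\\
\sum_{t=2}^{n+1}\big(\ell_t(s^t)-\ell_t(w)\big)&\leq12R\sum_{y\neq a}\sqrt{N(y)}&&\text{if }\kappa=1.\label{eq:regaff}
\end{align}
\end{lemma}
\begin{proof}
Set $u_j=w_j-w_a$. Then $\ell_t(u)=\ell_t(w)$, $\|u_j\|\leq2R$ and $u_a=v_a^t=0$. If $y_t$ is active, the term $j_t$ of \eqref{eq:loss} gives
\[
\ell_t(s^t)-\ell_t(w)\leq\sum_{j\neq a}\la g_j^t,v_j^t-u_j\ra+\frac{\eta_{y_t,t}-\eta_{j_t,t}}2 .
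\]
Sum over these rounds and apply Lemma~\ref{lem:block} to each block $j\neq a$ from the round in which it becomes active. Its constant is $8R^2/\eta_{j,n+1}\leq4R\sqrt{N(j)}$. The quadratic terms of round $t$ total at most $(\eta_{y_t,t}+\eta_{j_t,t})/2$. The step of the wrong class therefore cancels, and the round is charged only $\eta_{y_t,t}$. These charges vanish for the anchor. For $y\neq a$ they sum to at most $2R\sum_{i=1}^{N(y)}i^{-1/2}\leq4R\sqrt{N(y)}$. So the rounds with an active label contribute at most
\[
8R\sum_{y\neq a:\ N(y)\geq\kappa}\sqrt{N(y)} .
\]
By \eqref{eq:clip} the same holds after clipping.

A class $y\neq a$ occurs $\min\{N(y),\kappa\}$ times while inactive. In \eqref{eq:regclip} each such round costs at most $2$. If $N(y)<\kappa$, then $N(y)\leq R\sqrt{N(y)}$ and the class costs at most $2N(y)$ in total. Otherwise $R\sqrt{N(y)}\leq N(y)$, and its inactive rounds cost at most $2\kappa\leq2\sqrt{\kappa N(y)}\leq3R\sqrt{N(y)}$, as $\kappa\leq2R^2$. In \eqref{eq:regaff} each observed class $y\neq a$ has one inactive round, which costs at most $2+2R\leq4R\sqrt{N(y)}$.
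\end{proof}

The online-to-batch argument \citep{cesa} turns these lemmas into oracle inequalities.

\begin{cor}\label{cor:upper}
For every distribution and in every dimension,
\[
\E\,\cE(\bar w)\leq10R\Psi,\qquad
\E\,\cE(\bar f)\leq22\Phi,\qquad
\E\,\cE(\bar s)\leq12R\sum_y\min\{p_y,\sqrt{p_y/n}\}.
\]
\end{cor}
\begin{proof}
The predictor of round $t$ is independent of $(x_t,y_t)$, and $F$ is convex. So the expected excess risk of each average is at most $1/n$ times the expectation of the corresponding bound, taken with $w=w^*$.

For $\bar w$ use $S=\{1,\dots,m\}$ with $m$ attaining $\Psi$. For the other two, given $a$, the count $N(y)$ of a class $y\neq a$ is binomial with parameters $n$ and $p_y$. The right side of \eqref{eq:regclip} equals $11n\sum_{y\neq a}\phi(N(y)/n)$. By Jensen's inequality and \eqref{eq:phi},
\[
\E\,\cE(\bar f)\leq11\,\E\sum_{y\neq a}\phi(p_y)=11\sum_y(1-p_y)\phi(p_y)\leq22\Phi .
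\]
In \eqref{eq:regaff} use $\E\sqrt N\leq\min\{\E N,\sqrt{\E N}\}$, which holds for every nonnegative integer variable $N$.
\end{proof}

\section{Probability inequalities}

Confidence costs an additive term that depends on neither $k$ nor $p$.

\begin{cor}
For every $\theta>0$, each of the following holds with probability at least $1-e^{-\theta}$:
\[
\cE(\bar w)\leq10R\Psi+12R\sqrt{\frac\theta n},\qquad
\cE(\bar f)\leq11\Phi+\frac{11R}{\sqrt n}+12R\sqrt{\frac\theta n}.
\]
\end{cor}
\begin{proof}
We use the Azuma--Hoeffding inequality in the following form \citep{mcdiarmid}. If each of $n$ martingale differences lies, given the past, in an interval of length $c$, then their sum exceeds $c\sqrt{n\theta/2}$ with probability at most $e^{-\theta}$.

Let $Q$ be the bound of Lemma~\ref{lem:pool} with $S$ as above, and let $\xi_t=\ell_t(w^t)-\ell_t(w^*)\in[-3R,3R]$. Write $\E_t$ for expectation given the first $t$ examples. Since $n\cE(\bar w)\leq\sum_t\E_{t-1}\xi_t$ and $\sum_t\xi_t\leq Q$,
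\[
n\cE(\bar w)\leq\E Q+\sum_t\big(\E_{t-1}\xi_t-\xi_t+\E_tQ-\E_{t-1}Q\big).
\]
Changing one label changes $Q$ by at most $10R$, and the labels are independent. So we may take $c=16R$, and $16/\sqrt2<12$.

For $\bar f$, condition on the first example and let $Q$ be the right side of \eqref{eq:regclip}. Its conditional mean is at most $11n(\Phi+R/\sqrt n)$. Changing one of the later labels raises at most one minimum and lowers at most one, each by at most $1$. Hence $Q$ changes by at most $11$. The loss differences lie in $[-3R,2]$, so $c=16R$ works again.
\end{proof}

\noindent{\bf Examples}
\begin{enumerate}
\item For $p_y=1/k$ the function minimized in $\Psi$ is concave in $m$. Thus $\Psi=\min\{1,\sqrt{k/n}\}$, while $\Phi=(1-1/k)\min\{1,R\sqrt{k/n}\}$. We recover the order $R\sqrt{k/n}$ of \citet{reshetova}, with a larger constant.
\item Let $p_y\propto y^{-\beta}$ with $\beta>1$, and let $k\geq n$. Split the classes at $m\asymp n^{1/(2\beta-1)}$ for $\Psi$ and at $y\asymp n^{1/\beta}$ for $\Phi$. As $n\to\infty$ with $\beta$ and $R$ fixed,
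\[
\Psi\asymp n^{-\frac{\beta-1}{2\beta-1}},\qquad
\Phi\asymp\begin{cases}n^{-(\beta-1)/\beta},&1<\beta<2,\\ n^{-1/2}\ln n,&\beta=2,\\ n^{-1/2},&\beta>2.\end{cases}
\]
The bound for $\bar s$ has the same order as $\Phi$.
\end{enumerate}

\section{Class probability}

We now show that the bounds are sharp for each $p$ separately. Consider $\inf_{\hat f}\sup_{\P}\E\,\cE(\hat f)$, where the supremum is over distributions on $\cX\times\cY$ with class probabilities $p$, and the learner may know $p$. Denote this value by $\cM_{\cW}$ when $\hat f$ must lie in $\cW$, by $\cM_{\rm lin}$ when it may be any matrix in $\R^{d\times k}$, and by $\cM_{\rm all}$ when it may be any measurable function. The competitor is $w^*\in\cW$ in all three cases.

\begin{theorem}\label{th:main}
Let $n\geq1$, $k\geq2$, $R\geq\sqrt2$ and $d\geq k(400n+R^2+2)$. For every $p$,
\begin{align*}
\tfrac1{500}\min\{1,R\Psi\}&\leq\cM_{\cW}\leq\min\{1,10R\Psi\},\\
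\tfrac{1-p_1}{500}\min\{1,R\Psi\}&\leq\cM_{\rm lin}\leq\cM_{\cW},\\
\tfrac1{14}\Phi&\leq\cM_{\rm all}\leq22\Phi .
\end{align*}
\end{theorem}

The upper bounds follow from Corollary~\ref{cor:upper} and $\cE(0)\leq1$, and hold for every $d$. For the lower bounds we average over distributions indexed by independent uniform signs $\sigma$. Randomized learners are covered by conditioning on their randomness. In each construction, the vectors $e$ with distinct indices are orthonormal.

We start with unrestricted learners and use Assouad's method \citep[see][]{tsybakov}.

\begin{lemma}\label{lem:all}
If $d\geq kR^2$, then $\cM_{\rm all}\geq\Phi/14$.
\end{lemma}
\begin{proof}
Let $L=\lfloor R^2\rfloor-1\geq R^2/3$. For each $l\leq k/2$ with $q_l:=p_{2l}>0$ put $\gamma_l=\frac14\min\{1,\sqrt{L/(nq_l)}\}$. For $1\leq i\leq L$ and $\xi=\pm1$, give the point $e_{li\xi}$ mass $q_l/L$. Its label is $2l-1$ with probability $(1+\gamma_l\xi\sigma_{li})/2$ and $2l$ otherwise. This uses mass exactly $q_l$ of each of the two classes. Place the remaining mass of every class $y$ at $e_y$.

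Let $w_y$ be the sum of $e_y$ and the at most $L$ points $e_{li\xi}$ at which $y$ is the likelier label. Then $w\in\cW$. Its conditional risk is $0$ at $e_y$ and $1-\gamma_l$ at $e_{li\xi}$.

For any scores $s$ at $e_{li\xi}$, let $\zeta$ be $s_{2l-1}-s_{2l}$ truncated to $[-1,1]$. Then $\ell(s,2l-1)\geq1-\zeta$ and $\ell(s,2l)\geq1+\zeta$. So the conditional risk of $s$ exceeds that of $w$ by at least $\gamma_l(1-\xi\sigma_{li}\zeta)$.

Two laws of the sample that differ only in $\sigma_{li}$ have Kullback--Leibler divergence
\[
\frac{2nq_l}{L}\,\gamma_l\ln\frac{1+\gamma_l}{1-\gamma_l}\leq\frac{8nq_l\gamma_l^2}{L}\leq\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\E(\xi\sigma_{li}\zeta)\leq1/2$ for every learner. Summing over the points and using $p_{2l}\geq p_{2l+1}$,
\[
\cM_{\rm all}\geq\sum_lq_l\gamma_l\geq\frac1{4\sqrt3}\sum_l\phi(p_{2l})\geq\frac{\Phi}{8\sqrt3}\geq\frac{\Phi}{14}.\qedhere
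\]
\end{proof}

Linear scores face a further difficulty. In the next construction a rare class $j$ needs a large weight along $e_j$. This weight slightly raises its score on many examples of other classes. The competitor cancels the increase by using signs that the learner has mostly not seen. An offset would cancel it without the signs.

\begin{lemma}\label{lem:lin}
Let $\nu$ and $\pi$ be probability vectors on disjoint sets $H,T\subset\cY$. Let $\mu>0$, let $L\geq R^2$ be an integer with $k(L+1)\leq d$, and put $\delta=L^{-1/2}$, $\eps=\mu\delta$. Suppose that
\begin{equation}\label{eq:cond}
3\mu\nu_h\leq p_h\quad(h\in H),\qquad
\eps\pi_j\leq\min\Big\{p_j,\frac1{64n\delta}\Big\}\quad(j\in T).
\end{equation}
Then $\cM_{\cW}\geq\eps R/4$. If also $\max_h\nu_h\leq1/2$, then $\cM_{\rm lin}\geq\eps R/4$.
\end{lemma}
\begin{proof}
Take $\lambda=1$ for the first claim and $\lambda=2$ for the second. Draw $h\sim\nu$, $j\sim\pi$ and a uniform $i\in\{1,\dots,L\}$ independently, and generate an example as follows:
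\[
\begin{array}{cccc}
\text{type}&\text{probability}&x&y\\[2pt]\hline
\rule{0pt}{13pt}\text{I}&\eps R/2&\sqrt2\,e_h/R&h\\[2pt]
\text{II}&\eps&(e_j+e_h)/\sqrt2&j\\[2pt]
\text{III}&\lambda\mu&(\delta e_j+\sigma_{ji}e_{ji})/\sqrt2&h
\end{array}
\]
All these points lie in $\cX$. Since $\eps R\leq\mu$, condition \eqref{eq:cond} shows that no class exceeds its prescribed mass. Place the remaining mass of each class at $x=0$, where all linear scores have loss $1$.

The competitor is
\[
w_h^\sigma=\frac R{\sqrt2}e_h\quad(h\in H),\qquad
w_j^\sigma=\frac R{\sqrt2}\Big(e_j-\delta\sum_{i=1}^L\sigma_{ji}e_{ji}\Big)\quad(j\in T),
\]
with any other columns zero. It lies in $\cW$. On type I the only nonzero score is $s_h=1$. On type II the nonzero scores are $s_j=s_h=R/2$. On type III all scores vanish. The losses are $0$, $1$ and $1$, so $F(w^\sigma)=1-\eps R/2$. It remains to show that the learner's output $w$ satisfies $\E F(w)\geq1-\eps R/4$.

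Write $\ell^{\rm I},\ell^{\rm II},\ell^{\rm III}$ for the losses of $w$ on the three examples built from $(h,j,i)$, and $\E_h$ for the average over $h\sim\nu$. Put
\[
C_j=\frac{\eps R}2\E_h(\ell^{\rm I}-1)+\eps\,\E_h(\ell^{\rm II}-1),\qquad
D_{ji}=\E_h(\ell^{\rm III}-1),\qquad
G_j=C_j+\frac{\lambda\mu}L\sum_{i=1}^LD_{ji}.
\]
Then $F(w)-1=\sum_j\pi_jG_j$. Let $v_j=(w_j-\E_hw_h)/\sqrt2$ and $z_j=\la v_j,e_j\ra$. In \eqref{eq:loss} keep only the term $j$ for types I and III, and only the term $h$ for type II. The components along $e_h$ cancel between types I and II, which leaves
\begin{equation}\label{eq:CD}
C_j\geq-\eps z_j,\qquad D_{ji}\geq\delta z_j+\sigma_{ji}\la v_j,e_{ji}\ra .
\end{equation}

Let $I_j$ be the set of $i$ for which the sample contains a type III example with indices $(j,i)$. The likelihood of the sample does not involve $\sigma_{ji}$ for $i\notin I_j$, so these signs remain uniform given the sample. By \eqref{eq:cond}, $\E|I_j|\leq2n\mu\pi_j\leq L/32$.

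Suppose that $w\in\cW$ and $\lambda=1$. The terms with $z_j$ cancel in the lower bound on $G_j$, and $\|v_j\|\leq\sqrt2R$. The unseen signs average to zero, so the Cauchy--Schwarz inequality gives
\[
\E G_j\geq-\frac{\mu}{L}\sqrt2R\;\E\sqrt{|I_j|}\geq-\frac{\eps R}4 .
\]

Now let $w$ be arbitrary, $\lambda=2$ and $\max_h\nu_h\leq1/2$. We claim that $D_{ji}\geq0$; this is a known property of the loss when no label has a majority \citep{zhang}. The type III point does not depend on $h$. Let $b$ be a class with the top score there, and let $g\geq0$ be its lead over the second score. The loss is at least $1-g$ for label $b$ and at least $1+g$ for any other label. Label $b$ has probability at most $1/2$, which proves the claim.

Together with \eqref{eq:CD}, this shows that for $i\notin I_j$ the mean of $D_{ji}$ given the sample is at least $\delta\max\{z_j,0\}$. If $|I_j|\leq L/2$, the conditional mean of $G_j$ is thus at least $-\eps z_j+\eps\max\{z_j,0\}\geq0$. The event $|I_j|>L/2$ has probability at most $1/16$ by Markov's inequality. On it $G_j\geq C_j\geq-\eps(R/2+1)\geq-2\eps R$, as losses are nonnegative. Hence $\E G_j\geq-\eps R/8$.
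\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Only the first two lower bounds remain. Put
\[
\delta_0=\min\{\Psi/20,1/R\},\qquad L=\lceil\delta_0^{-2}\rceil,\qquad\delta=L^{-1/2}.
\]
Since $n^{-1/2}\leq\Psi\leq1$, we have $R^2\leq L\leq400n+R^2+1$ and $0.99\,\delta_0\leq\delta\leq\delta_0$. Hence $R\delta/24\geq\min\{1,R\Psi\}/500$, and it suffices to prove
\begin{equation}\label{eq:goal}
\cM_{\cW}\geq R\delta/24,\qquad\cM_{\rm lin}\geq(1-p_1)R\delta/24 .
\end{equation}

\emph{Case $L\leq64n$.} Let $\tau=1/(64n\delta)$, so that $\tau\leq\delta$. Let $m$ be the number of classes with $p_y>\tau$. As $\sqrt{m/n}\leq m\tau+1/(4n\tau)=m\tau+16\delta$,
\[
\sum_y\min\{p_y,\tau\}=m\tau+\sum_{y>m}p_y\geq\Psi-16\delta\geq4\delta .
\]
Take $T=\{3,5,7,\dots\}\cap\cY$ and $H=\cY\setminus T$. By the ordering of $p$,
\[
\sum_{j\in T}\min\{p_j,\tau\}\geq\frac12\sum_{y\geq3}\min\{p_y,\tau\}\geq\frac{4\delta-2\tau}2\geq\delta .
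\]
In particular $p_1<1$. The choice $\pi_j\propto\min\{p_j,\tau\}$ satisfies the second part of \eqref{eq:cond} for every $\mu\leq1$.

The even classes have total mass $P\geq(1-p_1)/2$, so $H$ has mass $p_1+P\geq1/2$. Lemma~\ref{lem:lin} with $\nu_h\propto p_h$ and $\mu=1/6$ gives the first part of \eqref{eq:goal}. For the second part, give class $1$ the weight $\min\{p_1,P\}$ and each even class $h$ the weight $p_h$, and normalize to obtain $\nu$. Then $\nu_h\leq\nu_1\leq1/2$ for all $h\in H$. The weights sum to at least $P$, so the lemma applies with $\mu=(1-p_1)/6$.

\emph{Case $L>64n$.} Here $R\delta\leq\min\{1,R/\sqrt n\}$. Lemma~\ref{lem:all} and \eqref{eq:phi} give $\cM_{\rm lin}\geq\cM_{\rm all}\geq(1-p_1)R\delta/14$.

For $\cM_{\cW}$, draw $y\sim p$ and an independent uniform $i\in\{1,\dots,L\}$, and set $x=\sigma_{yi}e_{yi}$. The matrix with columns $R\delta\sum_i\sigma_{yi}e_{yi}$ lies in $\cW$ and has risk $1-R\delta$. Fix a class $y'\neq y$ for each $y$. Every $w\in\cW$ satisfies
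\[
F(w)-1\geq\sum_y\frac{p_y}L\sum_{i=1}^L\sigma_{yi}\la w_{y'}-w_y,e_{yi}\ra .
\]
The sample reveals at most $n$ signs and leaves the others uniform. For any learner, the mean of the right side is therefore at least $-2R\sqrt n/L\geq-R\delta/4$. Thus $\cM_{\cW}\geq3R\delta/4$.
\end{proof}

Return to the power law of Example 2, where $p_1$ is bounded away from one. In large dimension, every method that returns linear scores has worst-case excess risk of order at least $n^{-(\beta-1)/(2\beta-1)}$. This includes empirical risk minimization with any regularizer, mirror descent in any geometry, and any rescaling of the classes. Pooled descent attains this order. Descent with offsets is polynomially faster for every $\beta>1$, and no learner improves on its order. These lower bounds concern the hinge risk in large dimension; we make no claim of optimality for fixed $d$ or for the excess zero-one risk.

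\end{document}
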